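# A Short Proof of Fast Mixing for Strongly Rayleigh Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Jegelka and Sra bounded the mixing time of an exchange chain that samples from an arbitrary strongly Rayleigh (SR) measure. We prove their bound, with the same constant, starting from the definition of an SR measure. The main step is an induction in which two factors of 2 cancel. An exchange changes two coordinates, and under negative correlation the single coordinates together explain at most twice the variance of any function. To reduce to sets of a fixed size, we add dummy elements one at a time and check stability by the sign of an imaginary part. Beyond elementary probability and linear algebra, we use only Hurwitz's theorem and the continuity of polynomial roots.

## 1 Introduction

Strongly Rayleigh measures describe random subsets whose elements repel each other. They include determinantal point processes (DPPs) and random spanning trees. Li, Jegelka and Sra [15] showed that every SR measure on subsets of $V=[N]$ can be sampled by a simple, rapidly mixing Markov chain.

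Their argument combines two substantial theorems. The first, due to Borcea, Brändén and Liggett [5], says that an SR measure remains SR when its sets are padded to a common size. Its proof uses hyperbolic polynomials and the Grace–Walsh–Szegő theorem. The second, due to Anari, Oveis Gharan and Rezaei [4], gives the spectral gap for sets of a common size. Its proof uses negative association, a fractional matching obtained from max-flow min-cut, an auxiliary chain, and a decomposition theorem. This note gives a complete proof that assumes neither theorem.

**Contributions.** The proof has two independent parts.

- We derive the Poincaré inequality for exchanges from pairwise negative correlation, using only Cauchy–Schwarz and the law of total variance (Theorem 4). The argument works on the exchanges themselves, and it yields irreducibility as a consequence.
- We prove the padding theorem by iterating a lemma that adds a single element (Lemma 8). No polarization theorem is needed.

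Together these give the main theorem of [15] at full strength (Theorem 2), for both the Metropolis and the heat-bath acceptance rule.

**Related work.** The proof in [4] extends that of Feder and Mihail [12]. Hermon and Salez [14] strengthen its conclusion to a modified log-Sobolev inequality, taking the required couplings from the stochastic covering property.

A second route goes through log-concave polynomials [3]. Its shortest form known to us uses the Bochner argument of Chen and Liu [9]. To reach Theorem 2 from that argument one still needs four things: the padding theorem, the eigenvalue signature of stable quadratics, connectivity of the support (for example from [6]), and a comparison of the down-up walk with the exchange chain. Our proof needs neither the Bochner argument nor the last three of these, and it shortens the first.

Several of our ingredients are known. Averaging a variance decomposition over the conditioned coordinate is the method of Carlen, Carvalho and Loss [8]; see also Caputo [7]. Lemma 5 is the variance form of a remark of Anari, Liu and Oveis Gharan [2], that homogeneous negatively correlated measures are 1-spectrally independent. Their single-site gap bound is zero for this value. The block form of the local-to-global theorem ([1]; [10, Theorem 24]), with blocks of size two, does imply Theorem 4, and our induction is a direct proof of that case. We have not seen it observed that this case suffices for the bounds of [4, 15] with their exact constants.

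Lemma 7 is standard [5]. In Lemma 8, the deformation of roots goes back to Gårding [13], and the operation that adds an element is a form of Laguerre's polar derivative.

### 1.1 Background and Formal Setup

For a random set $R\subseteq[n]$, let $\xi_i$ be the indicator of $i\in R$. A distribution on $2^{[n]}$ is *homogeneous* if all sets in its support have the same size.

Let $\mathbb H=\{z\in\mathbb C:\operatorname{Im}z>0\}$. A polynomial in $n$ variables is *stable* if it has no zero in $\mathbb H^n$. A distribution $\nu$ is *strongly Rayleigh* if its generating polynomial $\sum_S\nu(S)z^S$ is stable, where $z^S=\prod_{i\in S}z_i$. We use two classical facts.

- *Hurwitz's theorem.* A nonzero coefficientwise limit of stable polynomials of bounded degree is stable.
- *Continuity of roots.* The multiset of roots of a univariate polynomial of fixed degree depends continuously on its coefficients.

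The mixing time $\tau_x(\varepsilon)$, for $0<\varepsilon<1$, is the first time from which the chain started at $x$ stays within total variation distance $\varepsilon$ of its stationary distribution. We control it by the usual spectral bound, whose proof is recalled in Appendix A.

**Theorem 1** (Mixing time, cf. [11]). *Let $P$ be a Markov kernel on a finite set, reversible with respect to a positive distribution $\mu$, with $P(x,x)\ge\frac12$ for all $x$. Suppose that $0<\gamma\le\frac12$ and that every real function $f$ satisfies*
$$\gamma\operatorname{Var}_\mu f\le\sum_{\{x,y\}}\mu(x)P(x,y)\,(f(x)-f(y))^2,$$
*where the sum is over unordered pairs. Then $\tau_x(\varepsilon)\le\gamma^{-1}(\log\mu(x)^{-1}+\log\varepsilon^{-1})$.*

## 2 Sampling from Strongly Rayleigh Distributions

Let $\pi$ be a distribution on $2^V$, and call $N+1,\dots,2N$ *dummies*. The *symmetric homogenization* $\pi_{sh}$ is obtained by drawing $S\sim\pi$ and adding a uniformly random set of $N-|S|$ dummies. Thus
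$$\pi_{sh}(R)=\pi(R\cap V)\binom{N}{|R\cap V|}^{-1}\qquad\text{for } R\subseteq[2N],\ |R|=N. \tag{2.1}$$
The sampler runs on the support of $\pi_{sh}$ and outputs $R\cap V$.

> **Algorithm 1: One step of the Gibbs-exchange sampler**
>
> 1. With probability $\frac12$, stay at $R$.
> 2. Otherwise pick $s\in R$ and $t\in[2N]\setminus R$ uniformly and independently. Put $R'=R-s+t$ and $\rho=\pi_{sh}(R')/\pi_{sh}(R)$.
> 3. Move to $R'$ with probability $\min\{1,\rho\}$.

The following is Theorem 2 of [15].

**Theorem 2.** *Let $\pi$ be SR. Start Algorithm 1 at any $R_0$ in the support of $\pi_{sh}$, and put $X_0=R_0\cap V$. Then*
$$\tau_{R_0}(\varepsilon)\le 2N^2\Bigl(\log\binom N{|X_0|}+\log\pi(X_0)^{-1}+\log\varepsilon^{-1}\Bigr). \tag{2.2}$$
*The same bound holds with the heat-bath acceptance probability $\rho/(1+\rho)$.*

The proof occupies Sections 3 and 4.

**Efficient implementation.** As noted in [15], the dummies need not be stored. Appendix B lists the resulting add, exchange and delete moves.

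**Corollary 3.** *The process $R\cap V$ is a Markov chain with stationary distribution $\pi$, and its mixing time from $X_0$ satisfies the bound (2.2).*

## 3 Exchanges in Homogeneous Distributions

Adapting the terminology of [12], call a distribution *balanced* if $\operatorname{Cov}(\xi_i,\xi_j)\le0$ for all $i\ne j$, and the same holds after fixing any set of coordinates to values of positive probability. Write $R\sim R'$ if the two sets differ by one exchange, and define
$$\mathcal E_\mu(f)=\sum_{\{R,R'\}:\,R\sim R'}\frac{\mu(R)\mu(R')}{\mu(R)+\mu(R')}\,\bigl(f(R)-f(R')\bigr)^2 .$$
The sum is over unordered pairs in the support of $\mu$.

**Theorem 4.** *If $\mu$ is a homogeneous balanced distribution on $2^{[n]}$, then $\operatorname{Var}_\mu f\le\mathcal E_\mu(f)$ for every real function $f$.*

Negative correlation enters only through the following lemma.

**Lemma 5.** *Under the same hypotheses, $\sum_{i=1}^n\operatorname{Var}\bigl(\mathbb E[f\mid\xi_i]\bigr)\le2\operatorname{Var}f$.*

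*Proof.* Put $w_{ij}=-\operatorname{Cov}(\xi_i,\xi_j)\ge0$ for $i\neq j$. Since $\sum_j\xi_j$ is constant, we have $\sum_{j\ne i}w_{ij}=\operatorname{Var}\xi_i$ for each $i$.

Assume $\mathbb Ef=0$. As $\xi_i$ takes at most two values, $\mathbb E[f\mid\xi_i]=a_i(\xi_i-\mathbb E\xi_i)$ for some real $a_i$. Let $g=\sum_i\mathbb E[f\mid\xi_i]$. The sum we must bound is
$$B=\sum_ia_i^2\operatorname{Var}\xi_i=\mathbb E[fg].$$
Summing over ordered pairs $i\ne j$, we get
$$\mathbb Eg^2=B-\sum_{i\ne j}w_{ij}a_ia_j\le B+\sum_{i\ne j}w_{ij}\frac{a_i^2+a_j^2}{2}=2B.$$
Cauchy–Schwarz now gives $B^2\le2B\operatorname{Var}f$. ∎

*Proof of Theorem 4.* We use induction on $n$. If $n\le2$, the support is either a single set or $\{\{1\},\{2\}\}$, and equality holds.

Let $n\ge3$ and fix $i$. Conditioning on $\xi_i=b$ gives a homogeneous balanced distribution on the other $n-1$ coordinates. Its form $\mathcal E$ consists of the terms of $\mathcal E_\mu$ in which both sets have $\xi_i=b$, divided by $\Pr(\xi_i=b)$. Let $\mathcal E^{(i)}(f)$ be the sum of the terms of $\mathcal E_\mu(f)$ in which $R$ and $R'$ agree at $i$. The law of total variance and the induction hypothesis give
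$$\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid\xi_i)+\operatorname{Var}\bigl(\mathbb E[f\mid\xi_i]\bigr)\le\mathcal E^{(i)}(f)+\operatorname{Var}\bigl(\mathbb E[f\mid\xi_i]\bigr).$$
Now sum over $i$. Each exchange leaves exactly $n-2$ coordinates unchanged, so Lemma 5 yields
$$n\operatorname{Var}f\le(n-2)\,\mathcal E_\mu(f)+2\operatorname{Var}f .$$
Subtract $2\operatorname{Var}f$ and divide by $n-2$. ∎

## 4 Homogenizing Strongly Rayleigh Distributions

It remains to show that Theorem 4 applies to $\pi_{sh}$.

**Theorem 6** (originally in [5]). *If $\pi$ is SR, then $\pi_{sh}$ is SR and balanced.*

We prove this from two lemmas.

**Lemma 7.** *Every SR distribution is balanced.*

*Proof.* Let $p$ be the generating polynomial. Substituting a real number $x$ for a variable leaves a polynomial that is stable or zero: substitute $x+\mathrm i\delta$, let $\delta\downarrow0$, and apply Hurwitz's theorem. Up to normalization, conditioning on $\xi_i=0$ gives $p|_{z_i=0}$, and conditioning on $\xi_i=1$ gives $\lim_{x\to\infty}x^{-1}p|_{z_i=x}$. So conditioning preserves the SR property, and it suffices to check the unconditioned covariances.

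Set all variables other than $z_i,z_j$ to 1. This gives a stable polynomial $a+bz_i+cz_j+dz_iz_j$ with $a+b+c+d=1$ and $\operatorname{Cov}(\xi_i,\xi_j)=ad-bc$. If $ad>bc$, it vanishes at
$$z_j=\mathrm i,\qquad z_i=-\frac{a+c\,\mathrm i}{b+d\,\mathrm i},\qquad\text{where}\quad \operatorname{Im}z_i=\frac{ad-bc}{b^2+d^2}>0 .$$
This contradicts stability. ∎

**Lemma 8** (Adding one element). *Let $S\subseteq[n]$ have an SR law $\nu$, and suppose that $m\le|S|\le N$ almost surely, where $m<N$. Given $S$, add the element $n+1$ with probability $(N-|S|)/(N-m)$. Then the resulting law is SR.*

*Proof.* Let $p$ be the generating polynomial of $\nu$. For $z\in\mathbb H^n$ put
$$u(z)=\frac{1}{p(z)}\sum_S|S|\,\nu(S)z^S=\frac{1}{p(z)}\,\frac{d}{dt}p(tz)\Big|_{t=1}.$$
We first show that $\operatorname{Im}u(z)\ge0$.

Write $p=p_a+\dots+p_b$, where $p_k$ is homogeneous of degree $k$ and $p_a,p_b\neq0$. Both $p_a$ and $p_b$ are stable, being the limits of $t^{-a}p(tz)$ as $t\downarrow0$ and of $t^{-b}p(tz)$ as $t\to\infty$. Hence for every $z\in\mathbb H^n$ the polynomial
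$$q_z(t)=t^{-a}p(tz)=p_a(z)+\dots+p_b(z)\,t^{b-a}$$
has degree exactly $b-a$ and does not vanish at $0$. It has no other real root either. Indeed, for real $t\ne0$, either $tz$ or its conjugate lies in $\mathbb H^n$, and $p$ has real coefficients. Since $\mathbb H^n$ is connected, the number of roots of $q_z$ in $\mathbb H$ does not depend on $z$.

Take $z=(\mathrm i,\dots,\mathrm i)$. If $q_z(r)=0$, then $y=\mathrm ir$ is a nonzero root of $p(y,\dots,y)$. Such a root is real by stability and conjugation, and it is negative because the coefficients are nonnegative. Thus $r=-\mathrm iy\in\mathbb H$. It follows that for every $z\in\mathbb H^n$ all roots $r_1,\dots,r_{b-a}$ of $q_z$ lie in $\mathbb H$. Therefore
$$\operatorname{Im}u(z)=\operatorname{Im}\Bigl(a+\sum_j\frac1{1-r_j}\Bigr)\ge0 .$$

Now let $w\in\mathbb H$ be the variable of the new element. The new generating polynomial equals
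$$\sum_S\nu(S)z^S\Bigl(1+(w-1)\frac{N-|S|}{N-m}\Bigr)=p(z)\,(w-1)\Bigl(\frac1{w-1}+\frac{N-u(z)}{N-m}\Bigr).$$
The first two factors are nonzero, and the third has negative imaginary part. ∎

*Proof of Theorem 6.* Draw $S_0\sim\pi$. For $m=0,\dots,N-1$, obtain $S_{m+1}$ from $S_m$ by adding the dummy $N+m+1$ with probability $(N-|S_m|)/(N-m)$. This probability is 1 when $|S_m|=m$ and 0 when $|S_m|=N$, so $m\le|S_m|\le N$ at every stage. Hence $|S_N|=N$, and the law of $S_N$ is SR by Lemma 8.

Condition on $S_0$, let $k=|S_0|$, and fix a set of $N-k$ dummies. In the probability that exactly this set is added, the acceptances contribute the numerators $N-k,\dots,1$, the rejections contribute $k,\dots,1$, and the denominators are $N,\dots,1$. The product is $\binom Nk^{-1}$, so $S_N\sim\pi_{sh}$. Lemma 7 shows that $\pi_{sh}$ is balanced. ∎

*Proof of Theorem 2.* Put $\mu=\pi_{sh}$. Under either acceptance rule, the kernel $P$ is lazy and reversible with respect to $\mu$. Each exchange is proposed with probability $1/(2N^2)$, and $\min\{1,\rho\}\ge\rho/(1+\rho)$. So for $R\sim R'$ in the support,
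$$\mu(R)P(R,R')\ge\frac1{2N^2}\cdot\frac{\mu(R)\mu(R')}{\mu(R)+\mu(R')}.$$
By Theorems 6 and 4, the hypothesis of Theorem 1 holds with $\gamma=1/(2N^2)$. Substituting (2.1) for $\mu(R_0)$ gives (2.2). ∎

## 5 Discussion and Open Problems

The proof gives the best possible spectral gap for the heat-bath rule. If $N\ge2$ and $\pi$ has support $\{\{1\},\{2\}\}$, then $f=\xi_1$ gives equality in Theorem 4 for $\pi_{sh}$, so the gap is exactly $1/(2N^2)$. Theorem 4 and Lemma 7 also recover the gap $1/(2k(n-k))$ of [4] for SR measures on $k$-subsets of $[n]$.

The longer methods prove things that ours does not. The results of [3, 9] cover log-concave measures that have positively correlated pairs, and [14] improves the dependence on the initial state. We do not know whether Lemma 5 holds with entropy in place of variance for all homogeneous balanced distributions. If it does, the same induction gives an entropy version of Theorem 4.

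## References

[1] V. L. Alev and L. C. Lau. Improved analysis of higher order random walks and applications. In *STOC*, 2020.

[2] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020. arXiv:2001.00303.

[3] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *Annals of Mathematics*, 199:259–299, 2024.

[4] N. Anari, S. Oveis Gharan, and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. In *COLT*, 2016. arXiv:1602.05242.

[5] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22:521–567, 2009.

[6] P. Brändén. Polynomials with the half-plane property and matroid theory. *Advances in Mathematics*, 216:302–320, 2007.

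[7] P. Caputo. Spectral gap inequalities in product spaces with conservation laws. *Advanced Studies in Pure Mathematics*, 39, 2004.

[8] E. A. Carlen, M. C. Carvalho, and M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Mathematica*, 191, 2003.

[9] X. Chen and K. Liu. Spectral gap of down-up walks via trickle-down: A simplified and sharpened analysis. arXiv:2609.19514, 2026.

[10] Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. arXiv:2203.04163, 2022.

[11] P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1:36–61, 1991.

[12] T. Feder and M. Mihail. Balanced matroids. In *STOC*, 1992.

[13] L. Gårding. An inequality for hyperbolic polynomials. *Journal of Mathematics and Mechanics*, 8:957–965, 1959.

[14] J. Hermon and J. Salez. Modified log-Sobolev inequalities for strong-Rayleigh measures. arXiv:1902.02775, 2019.

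[15] C. Li, S. Jegelka, and S. Sra. Fast mixing Markov chains for strongly Rayleigh measures, DPPs, and constrained sampling. arXiv:1608.01008, 2016.

## A Proof of Theorem 1

The right side of the hypothesis is $\langle f,(I-P)f\rangle_\mu$. Together with laziness, this places the spectrum of $P$ on mean-zero functions in $[0,1-\gamma]$.

The function $h=\mathbf 1_x/\mu(x)-1$ has mean zero and $L^2(\mu)$-norm at most $\mu(x)^{-1/2}$. Reversibility gives $P^th=P^t(x,\cdot)/\mu-1$. Since $\frac12\le e^{-\gamma}$,
$$\|P^t(x,\cdot)-\mu\|_{TV}\le\tfrac12\|P^th\|_{L^2(\mu)}\le\tfrac12e^{-\gamma t}\mu(x)^{-1/2}\le e^{-\gamma(t+1)}\mu(x)^{-1}.$$
This is at most $\varepsilon$ for all $t\ge\lfloor\gamma^{-1}(\log\mu(x)^{-1}+\log\varepsilon^{-1})\rfloor$. ∎

## B Proof of Corollary 3

Let $S=R\cap V$ and $k=|S|$. Then $R$ contains $k$ elements of $V$ and $N-k$ dummies, while its complement contains $N-k$ elements of $V$ and $k$ dummies. By (2.1), the proposals that change $S$ are as follows, with $s\in S$ and $t\in V\setminus S$ uniform.

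| Proposal | Probability | Ratio $\rho$ |
|---|---|---|
| add $t$ | $\dfrac{(N-k)^2}{2N^2}$ | $\dfrac{\pi(S+t)}{\pi(S)}\cdot\dfrac{k+1}{N-k}$ |
| exchange $s$ for $t$ | $\dfrac{k(N-k)}{2N^2}$ | $\dfrac{\pi(S-s+t)}{\pi(S)}$ |
| delete $s$ | $\dfrac{k^2}{2N^2}$ | $\dfrac{\pi(S-s)}{\pi(S)}\cdot\dfrac{N-k+1}{k}$ |

These quantities depend on $R$ only through $S$, so the projected process is a Markov chain. The projection maps $\pi_{sh}$ to $\pi$ and cannot increase total variation distance. Hence (2.2) carries over. ∎

With Metropolis acceptance, this chain is Algorithm 1 of [15], up to one misprint. The deletion factor appears there as $k/(N-k+1)$, whereas (2.1) and detailed balance require its reciprocal.
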